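# Solving Tall Least Squares Problems in Nearly Optimal Time on Every Known Network with Limited Link Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A least squares (LS) problem with $m$ equations and $n$ unknowns is split by rows among agents whose links carry $n^*$ real numbers per round. Suppose that $m\ge n^{1.19}$. For every connected undirected network and every split, both known in advance, we determine the worst-case number of rounds needed to reach a fixed accuracy, up to a factor $O(\log^7m)$. The answer is the *transfer time* $\tau$, which is essentially the time needed to forward $n/2$ equations between the worst two sets of locations. The upper bound is attained by a randomized algorithm in exact real arithmetic, whose running time does not depend on the conditioning of the problem. Each agent inverts only scalars and, apart from link buffers and a precomputed schedule, stores a constant multiple of its own data. The lower bound $\tau/16$ holds for all $m\ge n$ and all randomized semi-algebraic algorithms, whatever their local resources. On graphs of bounded degree, both bounds also hold for broadcast communication.

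*Keywords:* Distributed algorithm, least squares solutions, limited bandwidth, round complexity.

## 1. Introduction

In distributed regression and estimation, the equations of an LS problem are often collected by many small devices. No device can store the whole problem, and no link can carry even one estimate of the solution at a time. Liu and Martinez [1] formulated this setting and gave an algorithm for it, whose rate depends implicitly on the coefficient matrix. They asked how communication should be scheduled to converge faster, and whether different agents could work on different parts of the problem simultaneously. This work addresses the question behind both: how fast can a given network of small agents solve an LS problem, by any method?

*Literature review:* Consensus-based solvers for linear algebraic equations (LAEs) [2, 3] and their bandwidth-limited versions [1, 4] run on general graphs, but slow down as the conditioning deteriorates. Direct methods that accumulate a Gram matrix or a triangular factor along a tree [5] do not have this defect. However, they need memory of order $n^2$ at single agents, and they send order $n^2$ numbers through single links, however well connected the graph is. The protocols of [6, 7] reduce the total communication, but still gather a matrix at a coordinator. For complete graphs, fast algorithms for matrix products and linear systems are given in [8, 9].

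Bounds that are nearly tight on every individual graph are known for set disjointness and element distinctness [10], for several graph problems [11], and for systems defined by a Laplacian of the network itself [12]. We are not aware of such a bound for general LAEs.

*Statement of contributions:* We define a routing parameter $\tau$ that depends only on the graph, the placement of the equations, $n$ and the bandwidth. We prove the following.

- If $m\ge n^{1.19}$, a randomized algorithm in exact arithmetic with small agents completes a setup phase in $O(\tau\log^7m)$ rounds. It then halves the error every $O(\min\{D+n/n^*,\ \tau\log^5m\})$ rounds, where $D$ is the diameter. For smaller $m$, the setup bound grows by the factor $n^{1.19}/m$ (Theorem 1).
- Every semi-algebraic algorithm that halves the error on all full-rank instances needs at least $\tau/16$ rounds (Theorem 2).

Thus, for tall systems and up to logarithmic factors, solving the problem costs as much as moving one $n\times n$ matrix, and larger agents do not help. For example, take a bounded-degree expander with one equation per agent. There, a tall problem of arbitrary conditioning is solved in the time that one link needs to carry polylogarithmically many vectors.

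The main step is structural. The parameter $\tau$ only promises that *one* matrix can be moved. We show that the whole network then splits into groups that can *all* rearrange a matrix at the same time, and that these groups can jointly multiply matrices in time close to $\tau$. This step adapts the exponential weights of hop-constrained expander decompositions [13]. The algorithm also uses sketch-based preconditioning [14] and the Krylov doubling of [15, 9].

The lower bound follows the timed-graph reduction of [10]. It needs a two-party bound for real messages, in the tradition of [16, 17]. Quadratic bounds are known for exact computation by restricted protocols [17] and over finite fields [18]. We prove the version for approximate solutions that the reduction requires.

Section 2 fixes the model and defines $\tau$. Section 3 presents the algorithm, and Section 4 proves both bounds. Section 5 evaluates $\tau$ on three networks, and Section 6 discusses what remains open.

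*Notation.* We write $\mathsf L=\{1,\dots,l\}$, $\mathsf M=\{1,\dots,m\}$ and $\lambda=\lceil\log_2m\rceil$. Vectors carry the 2-norm, and $(u;v)$ denotes vertical concatenation. Matrices carry the induced norm, while their orthogonality refers to the trace inner product. The graph $G=(\mathsf L,E)$ has diameter $D$, degrees $d_i$ and maximum degree $\Delta$.

Let $\omega$ be the exponent of matrix multiplication, and fix $\beta>\omega/2$. Implied constants depend only on $\beta$. By [19] one may take $\beta=1.19$. The bound announced in [20] would allow any $\beta>9/8$, but we do not use it.

## 2. Motivation and problem formulation

Consider the LAE
$$Ax=b,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ has full column rank and $m\ge n\ge5$. Let $x^*$ be its LS solution. The graph $G$ is connected and undirected, with $l\ge2$. The nonempty sets $\Sigma(i)$, $i\in\mathsf L$, partition $\mathsf M$. We call the elements of $\mathsf M$ *slots*, and say that agent $i$ *holds* the slots in $\Sigma(i)$.

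An algorithm is designed from $G,\Sigma,n$ and $n^*$, without knowledge of $A$ or $b$. The agents share a random seed in a Euclidean space, independent of the data. The algorithm is *$\epsilon$-accurate* if, for every instance (1), with probability at least $2/3$ the outputs satisfy
$$\|A(x^{(i)}-x^*)\|\le\epsilon\|b\|\qquad\forall i\in\mathsf L.\tag{2}$$
The output $0$ achieves $\epsilon=1$.

**Problem 1 (Fastest scalable solution).** *Design an $\epsilon$-accurate algorithm with as few synchronous rounds as possible, subject to the following constraints.*

- *(Limited data) Agent $i$ initially knows only the equations indexed by $\Sigma(i)$.*
- *(Limited bandwidth) In each round, an agent sends at most $n^*$ real numbers to each neighbor.*
- *(Limited computational power) Agent $i$ uses only scalar arithmetic and a working memory of $O(n|\Sigma(i)|+n^*d_i)$ numbers. The seed and the data-independent schedule are read-only and are not counted.*

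In [1] an agent broadcasts one message to all its neighbors. A broadcast round is a special case of our rounds, and one of our rounds can be simulated by $\Delta$ broadcast rounds.

A lower bound needs some regularity, since a single real number can encode a whole matrix. We call an algorithm *semi-algebraic* if each message and output is a semi-algebraic function of the seed, the agent's data and the messages it has received. This covers every program with a bounded number of arithmetic operations, roots and comparisons, and it allows discontinuities.

Our bounds are expressed through routings. A *routing* of a list of pairs of slots assigns to each pair a simple path between their holders, possibly of length zero. It has *cost at most $T$* if each path has at most $T$ edges and each edge lies on at most $n^*T$ paths.

By [21], packets on simple paths with congestion and length at most $T$ can be delivered in $O(T)$ steps with edge queues of constant size. Replace each edge by $n^*$ parallel edges. It follows that a routing of cost $T$ delivers one number per path in $O(T)$ rounds, with $O(n^*)$ buffer space per link.

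**Definition 1 (Transfer time).** *Let $p=\lfloor(n-1)/2\rfloor$. The transfer time $\tau$ is the least integer with the following property. For all $X,Y\subseteq\mathsf M$ with $|X|=|Y|\le p$, there is a routing of cost at most $\tau$ with $n|X|$ paths, of which $n$ start at each slot of $X$ and $n$ end at each slot of $Y$.*

The pairing of sources with destinations is free. Note that $\tau\ge D\ge1$.

## 3. The distributed algorithm

We treat each slot as a processor with $O(n)$ memory, simulated by its holder. The algorithm uses three operations, which are implemented in Section 4.

- *Labelled sum.* Each slot has a vector of length $O(n)$, a write label and a read label. There are $O(n)$ labels, assigned independently of the data. Each slot obtains the sum of the vectors whose write label equals its read label.
- *Global sum.* This is the case of a single label.
- *Product.* A fixed *home group* of $g=\Theta(n)$ slots, with $g\le n$, stores matrices with $O(n)$ entries per slot. The network multiplies two stored $n\times n$ matrices and stores the result there.

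We also use the sparse embedding of [22]. It is a finitely supported random matrix $S$ with $m$ columns, $O(n\log n)$ rows and $O(\log n)$ nonzero entries per column. For each fixed $A$, with probability at least $1-1/n$,
$$\tfrac23A^\top A\preceq H\preceq\tfrac43A^\top A,\qquad H:=(SA)^\top SA.\tag{3}$$
The seed consists of $S$, a diagonal matrix $\Lambda$ and a vector $\xi\in\mathbb R^n$. The diagonal of $\Lambda$ and the entries of $\xi$ are standard Gaussian, and all these choices are independent.

The algorithm is as follows.

1. *Sketch.* Split $S$ into blocks $S_j$ of at most $g$ rows. For each block in turn, form $S_jA$ in the home group by labelled sums, and accumulate the product $(S_jA)^\top S_jA$. This yields $H$.
2. *Factorization.* Put $\hat H=\Lambda H\Lambda$. Compute $\hat H^j\xi$ for $0\le j<2n$ by doubling: multiply the first $2^k$ vectors by $\hat H^{2^k}$, and then square that matrix. Store each vector in one home slot, with $O(1)$ vectors per slot. Send the numbers $\mu_j=\xi^\top\hat H^j\xi$ to all agents by a global sum. Write
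$$K=[\xi,\hat H\xi,\dots,\hat H^{n-1}\xi],\qquad\Gamma=K^\top\hat HK=[\mu_{i+j+1}]_{0\le i,j<n}.$$
3. *Iteration.* Starting from $x(0)=0$, all agents compute
$$x(t+1)=x(t)+\Lambda K\Gamma^{-1}K^\top\Lambda A^\top\big(b-Ax(t)\big).\tag{4}$$

An iteration needs three global sums, for the multiplications by $A^\top$, $K^\top$ and $K$.

Each agent applies $\Gamma^{-1}$ locally. Let $c_j$ be the coefficient vector of the monic orthogonal polynomial of degree $j$ for the inner product with Gram matrix $\Gamma$. Then
$$\Gamma^{-1}=\sum_{j<n}\frac{c_jc_j^\top}{c_j^\top\Gamma c_j}.$$
Since $\Gamma$ is a Hankel matrix, the $c_j$ obey a three-term recurrence [23]. They can therefore be generated one at a time, with $O(n)$ memory and scalar divisions. With the convention that division by zero returns zero, any fixed number of iterations defines a semi-algebraic algorithm.

## 4. Convergence and optimality analysis

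### 4.1. Simultaneous communication within groups

Call a family of disjoint groups of slots *$T$-routable* if the following holds for every integer $a\ge1$. Every list of pairs, in which each pair lies within a group and each slot occurs at most $an$ times, has a routing of cost at most $aT$.

Subdividing groups preserves this property. When families on disjoint sets of slots are combined, their values of $T$ add.

**Lemma 1.** *Let $1\le g\le p+1$ and $U\subseteq\mathsf M$ with $|U|\ge4g$. There is an $O(\tau\lambda^2)$-routable family of $g$-element subsets of $U$ that covers at least half of $U$.*

*Proof.* Set
$$\delta=\frac1{2\lambda},\qquad h=4\tau\lambda,\qquad c=\frac{32n^*\tau\lambda^2}{n}.$$
For $\zeta\in\mathbb R_{\ge0}^E$, give edge $e$ the length $1/h+\zeta_e$. Let $d_\zeta$ be the resulting distance, with slots located at their holders. Define
$$\Phi(\zeta)=c\sum_e\zeta_e+\sum_{v\in U}\ln\sum_{u\in U}\exp(-d_\zeta(u,v)).$$
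Each function $-d_\zeta(u,v)$ is a maximum of affine functions of $\zeta$, so $\Phi$ is convex. Each logarithm lies in $[0,\lambda]$. Hence $\Phi$ has a minimizer $\zeta$, and comparison with $\Phi(0)$ gives
$$c\sum_e\zeta_e\le|U|\lambda.\tag{5}$$

Write $d=d_\zeta$, and let $\pi_v$ be the probability distribution on $U$ proportional to $\exp(-d(\cdot,v))$. At a minimizer over the orthant, some subgradient is componentwise nonnegative. By the chain rule for subdifferentials, there are therefore distributions on the shortest $v$–$u$ paths such that
$$\sum_{v,u\in U}\pi_v(u)f_{vu}(e)\le c\qquad\forall e\in E,\tag{6}$$
where $f_{vu}(e)$ is the probability that the path contains $e$.

Remove from $U$ sets of $g$ slots with $d$-diameter at most $2$, for as long as possible. These are our groups.

*The groups are routable.* We route through random intermediate points, as in [24]. For a pair $(v,v')$ within a group, draw $u$ from $\pi_v$ conditioned on $d(u,v)\le\ln(2m)$. This event has probability at least $1/2$, because the normalizing constant of $\pi_v$ is at least $1$. Join $v$ to $u$ and $u$ to $v'$ by paths drawn from the distributions in (6), and delete loops. The resulting path has $O(h\lambda)=O(\tau\lambda^2)$ edges.

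Since $d(v,v')\le2$, we have $\pi_v\le\exp(4)\pi_{v'}$. If each slot occurs at most $an$ times, then (6) bounds the expected load of each edge by
$$2\exp(4)\,anc=O(an^*\tau\lambda^2).$$
Choose the paths independently. The Chernoff bound and a union bound over fewer than $m^2$ edges give a choice with load $O(an^*\tau\lambda^2)$ on every edge.

*The groups cover half of $U$.* Suppose that the uncovered set $U'$ has $|U'|>|U|/2\ge2g$. By maximality, every ball of radius $1$ around a slot contains fewer than $g$ slots of $U'$.

We process $U'$ as follows. Pick a remaining slot $v$, and let $B_j$ be the set of remaining slots within distance $2j\delta$ of $v$. Since $2^\lambda\ge m$, some $0\le j<\lambda$ has $|B_{j+1}|\le2|B_j|$. Record $B_j$, delete $B_{j+1}$, and repeat until no slot remains. The recorded sets have pairwise distances greater than $2\delta$. Their total size is at least $|U'|/2>|U|/4$.

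Let $B$ be a recorded set with center $v$. It lies within distance $1-2\delta$ of $v$, so $|B|\le g-1\le p$. More than $g$ slots of $U'$ are farther than $1$ from $v$. Choose $|B|$ of them, and apply Definition 1 to route from $B$ to these slots.

Let $E_B$ be the set of edges with an endpoint within distance $\delta$ of $B$. Each of the $n|B|$ paths has an initial segment in $E_B$ of length greater than $\delta$. The terms $1/h$ contribute at most $\tau/h=\delta/2$ to this length. Each edge carries at most $n^*\tau$ paths, so
$$n|B|\,\delta/2\le n^*\tau\sum_{e\in E_B}\zeta_e.$$
An agent is within distance $\delta$ of at most one recorded set, so an edge belongs to at most two sets $E_B$. Summing over $B$ and using (5), we obtain
$$n|U|\,\delta/8<2n^*\tau|U|\lambda/c.$$
By the choice of $c$, the two sides are equal. This is a contradiction. □

**Lemma 2.** *For $1\le g\le p+1$, every $U\subseteq\mathsf M$ has an $O(\tau\lambda^3)$-routable partition into groups of size $g$ and at most one smaller group.*

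*Proof.* Apply Lemma 1 to the uncovered slots until a set $W$ of fewer than $4g$ slots remains. This takes at most $\lambda$ applications. It suffices to show that $W$, as a single group, is $O(\tau\lambda^2)$-routable, since it can then be subdivided.

Lemma 1 applied to $\mathsf M$ gives an $O(\tau\lambda^2)$-routable group $Z$ of size $\lfloor p/2\rfloor\ge1$. Split $W$ into at most $16$ sets of size at most $|Z|$. Link each of them to a subset of $Z$ by Definition 1, and take $a$ copies of every path.

Given a list of pairs in $W$, send both ends of each pair into $Z$ along unused copies. Each slot of $Z$ is reached at most $16an$ times. Join the resulting pairs within $Z$, concatenate the paths and delete loops. The cost is $O(a\tau\lambda^2)$. □

Given such a partition, all slots can exchange $O(n)$ numbers each within their groups, in any prescribed pattern, in $O(\tau\lambda^3)$ rounds. We call this an *exchange step*.

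**Lemma 3.** *A labelled sum can be computed in $O(\tau\lambda^5)$ rounds with $O(n)$ memory per slot.*

*Proof.* We treat $q=\lfloor(p+1)/2\rfloor$ labels at a time, which requires $O(1)$ batches. Initially, the slots whose write label is in the batch are active.

Partition the active slots by Lemma 2 with group size $2q$. Within each group, add the vectors with equal labels along binary trees, in at most $\lambda$ exchange steps. Only the roots of these trees stay active. If there were $N$ groups, at most $qN$ slots stay active, and they form at most $\lceil N/2\rceil$ groups at the next level. After at most $\lambda+1$ levels, each sum is held by a single slot.

Build the same trees for the read labels. The final roots of the two constructions number at most $2q$, so they form a single group by Lemma 2. One exchange step passes each sum to its reading root. Copying the sums down the reading trees completes the operation. □

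**Lemma 4.** *There is a home group for which a product takes $O(\tau(1+n^\beta/m)\lambda^5)$ rounds, with $O(n)$ memory per slot.*

*Proof.* Since $2\beta>\omega$, there is a constant $s\ge2$ and a bilinear algorithm for $s\times s$ matrices with at most $s^2q$ multiplications, where $q\le s^{2\beta-2}$ is an integer. Arrange these multiplications in $q$ batches of $s^2$. This gives real $s^2\times s^2$ matrices $\mathcal U_a,\mathcal V_a,\mathcal W_a$ with
$$\operatorname{vec}(XY)=\sum_{a=1}^q\mathcal W_a\big[(\mathcal U_a\operatorname{vec}X)\circ(\mathcal V_a\operatorname{vec}Y)\big],\tag{7}$$
where $\circ$ is the entrywise product.

Identity (7) remains valid when the entries are themselves matrices. Applying it recursively $t$ times gives an identity of the same form for $s^t\times s^t$ block matrices. It has $q^t$ terms, and each coefficient matrix is a Kronecker product of $t$ matrices of size $s^2\times s^2$.

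Let $g=s^{2t}$ be the largest such power not exceeding $p$. Lemma 2 gives $\lfloor m/g\rfloor\ge m/n$ groups of size $g$. Choose one as the home group. Pad $X$ and $Y$ with zeros and cut each into $g$ square blocks of $O(n)$ entries. One exchange step places one block of each matrix in each home slot. A labelled sum, with positions within a group as labels, copies this arrangement to all groups.

Divide the $q^t\le n^{\beta-1}$ terms evenly among the groups, so that each receives at most $\lceil n^\beta/m\rceil$. A group applies a Kronecker product one factor at a time. For one factor, each slot exchanges blocks with at most $s^2$ slots. The entrywise product is local. One term therefore takes $O(\lambda)$ exchange steps, and all groups work simultaneously.

Each group accumulates its own terms. A final labelled sum adds the results into the home group. □

### 4.2. Convergence guarantees

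**Theorem 1.** *For every $G$, $\Sigma$ and $n^*$, the algorithm of Section 3 satisfies the constraints of Problem 1. Steps 1 and 2 take*
$$O\big(\tau(1+n^\beta/m)\log^7m\big)$$
*rounds, and each iteration takes $O(\min\{D+n/n^*,\ \tau\log^5m\})$ rounds. In exact arithmetic, for every instance (1), with probability at least $1-1/n$,*
$$\|A(x(t)-x^*)\|\le2^{-t}\|b\|\qquad\forall t\ge0.$$

*Proof.* The matrix $S$ has $O(\lambda)$ blocks. Each $S_jA$ needs $O(\lambda)$ labelled sums. In the $k$-th of them, slot $v$ takes the $k$-th nonzero entry in column $v$ of $S_j$, if there is one. It multiplies its row of $A$ by that entry, and uses the row index of the entry as its write label.

Steps 1 and 2 thus use $O(\lambda^2)$ labelled sums, together with $O(\lambda)$ products and rearrangements within the home group. Only $O(1)$ matrices are stored at any time. Lemmas 2–4 give the stated time and memory. A global sum can be done by Lemma 3, or in $O(D+n/n^*)$ rounds by pipelining along a breadth-first tree.

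Now fix $S$ satisfying (3). We have
$$\lambda_{\min}(H)\Lambda^2\preceq\hat H\preceq\lambda_{\max}(H)\Lambda^2.$$
Hence $\hat H$ has distinct eigenvalues when the diagonal entries of $\Lambda$ are positive with sufficiently large successive ratios. For such $\Lambda$, the matrix $K$ is invertible whenever $\xi$ is orthogonal to no eigenvector of $\hat H$. So $\det K$ is a nonzero polynomial in $(\Lambda,\xi)$.

Almost surely, then, $K$ and $\Lambda$ are invertible, $\Gamma$ is positive definite, and
$$\Lambda K\Gamma^{-1}K^\top\Lambda=\Lambda\hat H^{-1}\Lambda=H^{-1}.$$
Since $A^\top b=A^\top Ax^*$, the iteration (4) gives
$$x(t+1)-x^*=(I-H^{-1}A^\top A)(x(t)-x^*).$$
This matrix is self-adjoint for the inner product defined by $A^\top A$. By (3), its eigenvalues lie in $[-1/2,1/4]$. Finally, $\|A(x(0)-x^*)\|=\|Ax^*\|\le\|b\|$. □

### 4.3. A matching lower bound

We use the following facts on semi-algebraic sets and functions [25].

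- They are closed under first-order definitions, and in particular under taking limits and derivatives.
- A set of positive measure has nonempty interior, and a null set is nowhere dense.
- A function of $\eta\in(0,1)$ has a limit in $[-\infty,\infty]$ as $\eta\to0$.
- The domain of a function splits into finitely many cells on which the function is $C^2$.

Below, a *box* is a nonempty product of open intervals.

**Lemma 5.** *Let $f(\theta,\eta)$ be a vector-valued semi-algebraic function, defined for $\theta$ in a box and for small $\eta>0$.*

1. *On a smaller box and for $\eta$ in some interval $(0,\eta_0)$, the function $f$ is $C^2$ and $\partial_\theta f$ has constant rank.*
2. *Suppose also that $f$ converges pointwise to a finite limit $f_0$ as $\eta\to0$. Then the box can be chosen so that $f_0$ is $C^1$ and $\partial_\theta f\to\partial_\theta f_0$ pointwise.*

*Proof.* Split the domain into finitely many cells such that, on each open cell, $f$ is $C^2$ and $\partial_\theta f$ has constant rank. For each $\theta$, some cell contains $\{\theta\}\times(0,1/j)$ for some integer $j$. Sorting the points $\theta$ by the cell and by $j$ covers the box with countably many semi-algebraic sets. One of them has positive measure and hence contains a box. This proves the first claim.

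For the second claim, shrink the box so that $f_0$ is $C^1$. Let $\phi$ be a component of $f-f_0$, and let $\phi'$ be one of its partial derivatives in $\theta$. The set where $\phi'\not\to0$ is the union, over large $j$ and both signs, of the sets
$$\{\theta:\ \pm\phi'(\theta,\eta)\ge1/j\ \text{ for all }\eta<1/j\}.$$
If one of these contained a box, the mean value theorem would contradict $\phi\to0$. The union is therefore null. It is also semi-algebraic, so a smaller box avoids it. □

Now let Alice know $P\in\mathbb R^{k_1\times(1+k_2)}$ and let Bob know $Q\in\mathbb R^{k_2\times(1+k_1)}$, where $k_1,k_2\ge1$ and $\|P\|,\|Q\|<1/10$. The equations
$$y=P(1;z),\qquad z=Q(1;y)\tag{8}$$
have a unique solution $(y;z)$, which is smooth in $\theta=(P,Q)$.

In a *protocol of length $C$*, the parties send $C$ real numbers in a fixed order of speakers, and each then produces an output. Every message and output is a function of that party's matrix and the earlier messages.

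**Lemma 6.** *Consider protocols of length $C$ indexed by $\eta\in(0,1)$, whose messages and outputs are semi-algebraic in $(\theta,\eta)$. Suppose that both outputs converge to $(y;z)$ as $\eta\to0$, for all $\theta$ in a set of positive measure. Then $C\ge k_1k_2+k_1+k_2$.*

*Proof.* Let $M_t$ be the vector of the first $t$ messages. The set of convergence is semi-algebraic, so it contains a box. By Lemma 5 we may assume that, on this box and for small $\eta$, the outputs and all $M_t$ are $C^2$, and each $\partial_\theta M_t$ has constant rank.

Fix $\eta$. A level set of $M_t$ is a manifold with tangent space $\ker\partial_\theta M_t$. It is also a product $\mathcal X\times\mathcal Y$, because each prescribed message constrains only the matrix of its sender. Hence
$$\ker\partial_\theta M_t=E_t^\perp\times F_t^\perp$$
for subspaces $E_t(\theta)$ and $F_t(\theta)$ of the two matrix spaces. Here $E_t^\perp$ consists of the velocities at $P$ of curves in $\mathcal X$, and likewise for $F_t^\perp$. In particular, $E_t$ is constant on $\{P\}\times\mathcal Y$. For $t=C$, Bob's output is constant on $\mathcal X\times\{Q\}$.

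This gives the following properties, together with their symmetric counterparts.

- (i) The spaces $E_t$ and $F_t$ are nested increasingly in $t$, starting from $\{0\}$. The sum of their dimensions grows by at most one per step.
- (ii) The orthogonal projector onto $E_t$ has zero derivative in every direction $(0,\dot Q)$ with $\dot Q\perp F_t$.
- (iii) Bob's output has zero derivative in every direction $(\dot P,0)$ with $\dot P\perp E_C$.

The projectors are bounded and semi-algebraic, so as $\eta\to0$ they converge to projectors of the same ranks. By Lemma 5, on a smaller box the first derivatives of the projectors and of the outputs converge as well. Properties (i)–(iii) therefore hold for the limit spaces, with both outputs replaced by $(y;z)$. From now on, $E_t$ and $F_t$ denote these limits.

Put $\hat y=(1;y)$ and $\hat z=(1;z)$, and define
$$W_t=\{w\in\mathbb R^{k_1}:w\hat z^\top\in E_t\},\qquad Z_t=\{u\in\mathbb R^{k_2}:u\hat y^\top\in F_t\}.$$
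Let $a_t$ and $c_t$ be their dimensions. Shrink the box so that these are constant. Then every vector of $W_t$ or $Z_t$ extends to a local $C^1$ section. By (i), at most one of $a_t,c_t$ changes at each step.

Since $\langle w,\dot P\hat z\rangle=\langle w\hat z^\top,\dot P\rangle$, we have
$$\{\dot P\hat z:\dot P\perp E_t\}=W_t^\perp,\qquad\{\dot Q\hat y:\dot Q\perp F_t\}=Z_t^\perp.\tag{9}$$
Let $P_1$ and $Q_1$ be $P$ and $Q$ without their first columns. Differentiating (8) gives
$$\dot y=\dot P\hat z+P_1\dot z,\qquad\dot z=\dot Q\hat y+Q_1\dot y.\tag{10}$$
By (iii), (9) and (10), we get $a_C=k_1$. Symmetrically, $c_C=k_2$.

Fix $\theta$, and consider the directions $(0,\dot Q)$ with $\dot Q\perp F_t$. For these, $\dot z=(I-Q_1P_1)^{-1}\dot Q\hat y$. By (9), this vector ranges over a subspace $L_t$ of dimension $k_2-c_t$. For a section $w$ of $W_t$, the matrix $w\hat z^\top$ is fixed by the projector onto $E_t$. Differentiating this relation and using (ii) gives
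$$\dot w\hat z^\top+w(0;\dot z)^\top\in E_t\subseteq E_C.$$

Multiply the elements of $E_C$ on the right by $(-z^\top;I)$. This map annihilates the $k_1$-dimensional subspace $\{w\hat z^\top:w\in\mathbb R^{k_1}\}$ of $E_C$. Its image contains $w\dot z^\top$ for all $t$, all $w\in W_t$ and all $\dot z\in L_t$. Taking a basis of $\mathbb R^{k_1}$ adapted to the chain $(W_t)$, we obtain
$$\dim E_C\ge k_1+\sum_{t=1}^C(a_t-a_{t-1})(k_2-c_t).$$
Symmetrically,
$$\dim F_C\ge k_2+\sum_{t=1}^C(c_t-c_{t-1})(k_1-a_t).$$
Since at most one of $a_t,c_t$ changes at step $t$, the two $t$-th terms add up to
$$(k_1-a_{t-1})(k_2-c_{t-1})-(k_1-a_t)(k_2-c_t).$$
These differences telescope to $k_1k_2$. By (i), $C\ge\dim E_C+\dim F_C$, and the lemma follows. □

**Theorem 2.** *For every $G$, $\Sigma$ and $n^*$, a $\frac12$-accurate semi-algebraic algorithm that obeys the data and bandwidth constraints of Problem 1 needs at least $\tau/16$ rounds. No limit on local computation or memory is assumed.*

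*Proof.* Let the algorithm use $R$ rounds. Fix $X,Y\subseteq\mathsf M$ with $|X|=|Y|\le p$. Form a flow network with nodes $(i,t)$, for $i\in\mathsf L$ and $0\le t\le4R$, and with the following arcs:

- $(i,t-1)\to(i,t)$, of infinite capacity;
- $(i,t-1)\to(j,t)$, of capacity $2n^*$, whenever $i$ and $j$ are neighbors;
- for each slot of $X$, an arc of capacity $n$ from the source to its holder at time $0$;
- for each slot of $Y$, an arc of capacity $n$ from its holder at time $4R$ to the sink.

An integral flow of value $n|X|$ yields a routing as in Definition 1. Its paths have at most $4R$ edges, and each edge carries at most $16Rn^*$ paths. So it suffices to show that no cut has capacity less than $n|X|$.

Suppose that such a cut exists. Its source side defines sets of agents $V_0\subseteq\dots\subseteq V_{4R}$. Let $N$ be the sum over $t$ of the number of edges between $V_{t-1}$ and $\mathsf L\setminus V_t$. Let $X'\subseteq X$ consist of the slots held in $V_0$, and let $Y'\subseteq Y$ consist of those held outside $V_{4R}$. The bound on the capacity gives
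$$2n^*N<n(|X'|+|Y'|-|X|)\le nk,\qquad k:=\min\{|X'|,|Y'|\}.\tag{11}$$
In particular, $1\le k\le p$.

Since $m\ge2p$, either at least $p$ slots are held outside $V_{2R}$, or at least $p$ are held inside it. Keep the first half of the chain in the former case and the second half otherwise. We obtain sets $U_0\subseteq\dots\subseteq U_{2R}$, with $k_1$ chosen slots held in $U_0$ and $k_2$ chosen slots held outside $U_{2R}$. Here $(k_1,k_2)$ is $(k,p)$ or $(p,k)$, so $k_1+k_2\le n-1$.

*The instance.* Write the unknown as $x=(s;y;z;x')$, with $s\in\mathbb R$ and $x'\in\mathbb R^{n-1-k_1-k_2}$. In the two chosen sets of slots, place respectively the equations
$$\eta^{-1}\big(y-P(s;z)\big)=0,\qquad\eta^{-1}\big(z-Q(s;y)\big)=0.\tag{12}$$
Place $s=1$ and $x'=0$ in other slots, and fill the remaining slots with $0=0$.

This system is consistent, has full column rank, and has $\|b\|=1$. An estimate satisfying (2) with $\epsilon=1/2$ has $s\ge1/2$. The vector $(y;z)/s$ then satisfies (8) with a residual of norm at most $\eta$.

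*The simulation.* We maintain the following invariant for $0\le t\le R$. After round $t$, Alice knows everything seen by the agents in $U_{2R-t}$, and Bob knows everything seen by the agents outside $U_t$. It holds for $t=0$ by the placement of (12).

In round $t$, Bob lacks only the messages from $U_{t-1}$ to $\mathsf L\setminus U_t$. Alice lacks only those from $\mathsf L\setminus U_{2R-t+1}$ to $U_{2R-t}$. Since $U_{t-1}\subseteq U_{2R-t+1}$, each party can compute and send what the other lacks. Each step of the chain is used once, so at most $n^*N$ numbers are sent in total. At the end, each party knows the estimate of some agent and outputs its $(y;z)/s$.

*Fixing the seed.* For each $\theta$ and each seed, the set of $\eta$ for which (2) holds is semi-algebraic. Its indicator is thus constant for small $\eta$. By dominated convergence, for each $\theta$, with probability at least $2/3$ the algorithm succeeds for all small $\eta$. By Fubini's theorem, some seed has this property for a set of $\theta$ of positive measure.

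For this seed, Lemma 6 gives
$$n^*N\ge kp+k+p\ge k(p+1)\ge kn/2,$$
which contradicts (11). □

Combining the two theorems gives the main result.

**Corollary 1.** *Let $m\ge n^\beta$ and $0<\epsilon\le1/2$. For every $G$, $\Sigma$ and $n^*$, the least number $R^*$ of rounds of a semi-algebraic algorithm for Problem 1 satisfies*
$$\tau/16\le R^*\le O\big(\tau\log^7m+\tau\log^5m\,\log(1/\epsilon)\big).$$
*The same bounds hold if the limit on computational power is removed. For broadcast communication, they hold with the upper bound multiplied by $\Delta$.*

The instances (12) become ill-conditioned as $\eta\to0$. For exact solvers, ill-conditioning is not needed.

**Corollary 2.** *Let $m\ge n^\beta$. Consistent systems (1) can be solved exactly, with probability at least $2/3$, in $O(\tau\log^7m)$ rounds under the constraints of Problem 1. Every semi-algebraic algorithm for this task needs at least $\tau/16$ rounds, even if $A$ is promised to have condition number at most $2$.*

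*Proof.* Sketch $b$ together with $A$ in Step 1, and obtain $(SA)^\top Sb$ by a global sum. If $b=Ax^*$, then $x^*=H^{-1}(SA)^\top Sb$, which is computed as in (4).

For the lower bound, repeat the proof of Theorem 2 with the factor $\eta^{-1}$ in (12) replaced by $1$. After reordering, the nonzero rows form a matrix within distance $1/5$ of the identity, so its condition number is less than $2$. Lemma 6 applies to the resulting constant family of protocols. □

## 5. Examples

Suppose that every agent holds $m^*\le p$ equations and that $n^*\le n$. Table 1 gives the transfer time of three networks. By Corollary 1, for $m\ge n^\beta$ and fixed accuracy, these are the optimal times up to logarithmic factors, also under broadcast.

| Network | Transfer time $\tau$ |
|---|---|
| Ring | $\Theta(l+n^2/n^*)$ |
| Square grid | $\Theta(\sqrt l+n^{3/2}\sqrt{m^*}/n^*)$ |
| Expander of fixed degree and expansion | between $\Omega(m^*n/n^*)$ and $O((m^*n/n^*)\log l)$ |

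*Table 1: Transfer times of three networks.*

For the lower bounds, recall that $\tau\ge D$. Moreover, a set of agents that holds $k\le p$ slots and has $r$ outgoing edges forces $\tau\ge nk/(n^*r)$. Apply this to an arc of $\lfloor p/m^*\rfloor$ agents, to a square of side $\lfloor\sqrt{p/m^*}\rfloor$, and to a single agent, respectively.

On the ring, shortest paths attain the bound. On the expander, a pairing of $X$ with $Y$ splits into $m^*$ partial permutations of the agents. Each of these can be routed with congestion and length $O(\log l)$ [26].

On the grid, send each number through a uniformly random agent. Call a horizontal line *heavy* if it holds more than $\sqrt{pm^*}$ slots of $X$. There are at most $\sqrt{p/m^*}$ heavy lines. Numbers starting on heavy lines move vertically first, and all others move horizontally first.

The first legs put load at most $n\sqrt{pm^*}$ on each edge. The second legs have expected load at most $np/\sqrt l\le n\sqrt{pm^*}$. Treating $Y$ in the same way and applying the Chernoff bound gives the entry in the table.

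For comparison, accumulating $A^\top A$ along one spanning tree takes $\Theta(D+n^2/n^*)$ rounds on all three networks.

## 6. Discussion and conclusion

For $m\ge n^{1.19}$, one routing parameter determines the worst-case time of distributed least squares on every known network, up to logarithmic factors. This time is attained by agents that invert only scalars and store little more than their own data. The gain comes from letting different groups of agents carry out different parts of the computation at once.

The range $n\le m<n^\beta$ is not settled. There, the two bounds differ by an additional factor of at most $n^{\beta-1}$. Since Theorem 1 holds for every $\beta>\omega/2$, raising the lower bound in this range by a fixed power of $n$, on any family of networks, would prove that $\omega>2$. The factor $\Delta$ for broadcast on graphs of large degree also remains open.

The results are subject to the limits of the model. The algorithm uses exact arithmetic, and the Krylov matrix of Step 2 is unsuitable for floating-point computation. Its schedule requires the topology in advance. It also transmits combinations of equations, so it offers no privacy guarantee. Finally, Theorem 2 concerns the worst case over $A$, and iterative methods can find approximate solutions of well-conditioned instances faster. Determining the optimal time jointly in terms of the network and the condition number is a natural next problem.
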